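# Topology Determines the Cost of Reversing a Causal Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every joint law can be written as a structural equation in either direction, so orienting a pair requires one equation to be simpler than the other. We measure an equation with Gaussian noise by its Lipschitz constant, impose no functional form, and determine the smallest constant available in the anticausal direction, for variables of any dimension. As the noise level $\sigma$ vanishes, this constant is $\exp((\mathcal T+o(1))/\sigma^2)$ for an explicit topological invariant $\mathcal T$. The invariant is the larger of the longest degree-zero persistence bar of the reverse conditionals and an obstruction to continuous reverse regression, in which dimension $k$ carries weight $1/k$. If either variable is scalar, degree zero gives the constant up to polynomial factors at every noise level, whereas for vectors the constant can be exponential although all conditionals have trivial persistent homology. A plug-in score yields a finite-sample lower confidence bound and an abstention rule with the optimal exponent.

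## 1 Introduction

The law of a pair $(X,Y)$ can always be generated as $Y=H(X,Z)$ with $Z$ independent of $X$, and also as $X=G(Y,Z)$ with $Z$ independent of $Y$ (Hyvärinen and Pajunen, 1999). One way to break this symmetry is to prescribe a functional form, such as additive or post-nonlinear noise (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). Another is to allow every form and prefer the simpler equation (Janzing and Schölkopf, 2010; Mooij et al., 2010; Goudet et al., 2018). The second approach assumes less, but its analysis requires knowing how complicated the *best* reverse equation must be.

El Bouchattaoui (2026) proposes to read the direction from topology when the noise is small. That paper's Topological Residual Asymmetry (TRA) compares degree-zero persistence summaries of two residual clouds in a scalar additive model, and it lists multivariate extensions, higher-order summaries and calibrated uncertainty as next steps. These steps depend on a prior question. Which part of the asymmetry between cause and effect is topological, and which invariants measure it?

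We show that, on the exponential scale, all of the asymmetry in Lipschitz constants is topological. A reverse equation faces two difficulties. For a fixed effect, it must cross the valleys between the modes of the cause. For a fixed noise value, it must choose a plausible cause continuously in the effect. Theorem 3.4 gives the exact price of each and shows that there is no other cost. The main step is the construction of an equation that has exactly the required law and pays only the larger of the two prices.

The formula also shows which summaries are needed. Degree zero, which a spanning tree computes, is complete when either variable is scalar, even at fixed noise (Theorem 3.5). For vectors it fails on a quadratic mechanism from $\mathbb R^4$ to $\mathbb R^3$, and the barcodes of the conditionals in all degrees together can fail as well (Propositions 4.1 and 4.2).

Finally, we give a score that bounds from below the Lipschitz constant of any equation that could have generated the sample. A matching impossibility result shows that it reaches the largest exponent that the sample can certify (Theorem 3.6).

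## 2 Related Work

TRA suggested both our small-noise setting and our use of persistence. We filter by conditional surprisal in place of distances between residuals, and we neither analyze the TRA statistic nor use its consistency theorems. Daniušis (2026) gives a sufficient condition for a rank criterion to orient non-injective scalar post-nonlinear models at small noise. Souto and Diamantis (2026) stress that observational topology has causal meaning only within a restricted model class. Our restriction on the mechanism is a bound on its Lipschitz constant.

The closest quantitative results concern generative models. Salmona et al. (2022) use Gaussian isoperimetry to show that a generator of a multimodal law has a large Lipschitz constant, and they identify the optimal map in dimension one. Our degree-zero lower bound is an argument of this kind. Cornish et al. (2020) treat topological mismatch for invertible generators, and Zeng et al. (2026) give a connectedness obstruction for conditional ones. The barrier $h$ below is the critical depth that governs the spectral gap at low temperature (Holley et al., 1989).

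Upper bounds for Lipschitz transport from a Gaussian go back to Caffarelli (2000). Extensions beyond log-concavity (Neeman, 2022; Fathi et al., 2023; Brigati and Pedrotti, 2024) grow at least exponentially in the size of a perturbation, whatever its shape. Many of them are dimension-free, and ours is not. To our knowledge, however, matching bounds for each individual target in several dimensions are new, even without conditioning.

Several ingredients are borrowed. Estimates on the skeleta of a shifted grid come from Federer and Fleming (1960) and the theory of Sobolev maps (Bethuel, 1991; Hang and Lin, 2003). Generators that follow a path and pause at target points appear in Stéphanovitch et al. (2024). We use the triangular map of Rosenblatt (1952) and Knothe (1957). Obstructions to continuous choices are known in learning (Dym et al., 2024), and Proposition 4.2 rests on the classical difference between acyclic and cell-like maps (Lacher, 1977).

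## 3 Theoretical Setup

Standard facts are collected in Appendix A and proofs in Appendix B. The cause $X$ takes values in $\mathcal X=[0,1]^d$. The set $\mathcal Y=[0,1]^m$ is a *window* of values of the effect $Y\in\mathbb R^m$ on which we ask for a reverse equation. Other boxes reduce to these by a rescaling that changes Lipschitz constants by a fixed factor. Constants $c,C>0$ depend only on $d$ and $m$.

A conditional density $p(x\mid y)$ on $\mathcal X\times\mathcal Y$ is *$M$-regular*, where $M\ge2$, if its *surprisal* $U=-\log p$ is $M$-Lipschitz.

**Definition 3.1 (Mechanism and cost).** A *mechanism* for $p$ is a map $G:\mathcal Y\times\mathbb R^r\to\mathcal X$ such that $G(y,Z)$ has density $p(\cdot\mid y)$ for every $y$, where $Z\sim\mathcal N(0,I_r)$. The *cost* $\Lambda(p)$ is the infimum of $\max\{1,\operatorname{Lip}G\}$ over all $r$ and all mechanisms. The Lipschitz constant is taken jointly in $(y,z)$.

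**The barrier.** For a continuous function $U$ on $\mathcal X\times\mathcal Y$, put
$$
h(U)=\sup_{y,x_0,x_1}\Big[\inf_{\gamma}\max_tU(\gamma(t),y)-\max\{U(x_0,y),U(x_1,y)\}\Big],
$$
where $\gamma$ ranges over paths in $\mathcal X$ from $x_0$ to $x_1$. This is the longest finite degree-zero bar among the sublevel filtrations of the functions $U(\cdot,y)$.

**The obstruction.** A *regressor* is a continuous map $s:\mathcal Y\to\mathcal X$. The *$k$-skeleton* $\mathcal Y_N^k$ consists of the points of $\mathcal Y$ with at most $k$ coordinates outside $N^{-1}\mathbb Z$. Let $\omega_{N,a}(U)$ be the infimum of those $\lambda\ge0$ for which a single regressor satisfies
$$
U(s(y),y)\le a+k\lambda\qquad\text{for all }y\in\mathcal Y_N^k,\quad k=0,\dots,m,\tag{1}
$$
with $\inf\emptyset=\infty$.

**Definition 3.2 (Reversal exponent).** A *potential* is a continuous function $V$ on $\mathcal X\times\mathcal Y$ with $\min_xV(x,y)=0$ for every $y$. Its *reversal exponent* is
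$$
\mathcal T(V)=\max\{h(V),\omega(V)\},\qquad \omega(V)=\sup_{N\ge1,\ a>0}\omega_{N,a}(V).
$$

**Core intuition.** A Gaussian has no bottleneck, so a mechanism must cross a valley of depth $h$ at speed about $e^h$. Next, freeze the noise of an $L$-Lipschitz mechanism to obtain a regressor. Suppose that topology forces every regressor to reach surprisal $t$ somewhere on a $k$-dimensional set. It then stays near that level on a fraction about $L^{-k}$ of the set. Such values have probability at most about $e^{-t}$, so $L$ is at least about $e^{t/k}$.

**Assumption 3.3 (Small-noise family).** As $\sigma\downarrow0$, the densities $p_\sigma$ are $M_\sigma$-regular with $\sigma^2\log M_\sigma\to0$, and $-\sigma^2\log p_\sigma\to V$ uniformly.

**Remarks.** The limit $V$ is a potential, and every potential arises in this way. Let $X$ have a positive Lipschitz density, let $F$ be Lipschitz, and let $\varepsilon\sim\mathcal N(0,I_m)$ be independent of $X$. Then the reverse conditionals of
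$$
Y=F(X)+\sigma\varepsilon\tag{2}
$$
satisfy the assumption with
$$
V(x,y)=\tfrac12|y-F(x)|^2-\min_{x'}\tfrac12|y-F(x')|^2 .
$$
The Lipschitz constant of the forward equation (2) stays bounded as $\sigma\downarrow0$. Additivity is not needed. If $Y=H(X,\sigma\varepsilon)$ with $H$ of class $C^2$ and each $H(x,\cdot)$ a diffeomorphism of $\mathbb R^m$, the assumption holds with $H(x,\cdot)^{-1}(y)$ in place of $y-F(x)$.

**Theorem 3.4 (Exact small-noise cost).** *Under Assumption 3.3,*
$$
\lim_{\sigma\downarrow0}\sigma^2\log\Lambda(p_\sigma)=\mathcal T(V).
$$
*The number $\mathcal T(V)$ is unchanged when $V$ is composed with homeomorphisms of $\mathcal X$ and of $\mathcal Y$.*

A reverse equation of cost $e^{o(1/\sigma^2)}$ therefore exists on the window if and only if two conditions hold: every sublevel set of every $V(\cdot,y)$ is connected, and $\inf_s\max_yV(s(y),y)=0$. If either fails, a subexponential Lipschitz bound excludes $Y\to X$, whatever the form of the equation and the dimension of its noise.

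### 3.1 Fixed Noise Regime

At fixed noise the role of $\omega$ is played by a deterministic regression problem. Define
$$
D(p)=\inf\Big\{\max\{1,\operatorname{Lip}s\}:\ \int_{\mathcal Y}\frac{dy}{p(s(y)\mid y)}\le1\Big\}.
$$

**Theorem 3.5 (Cost at any noise level).** *If $p$ is $M$-regular with surprisal $U$, then*
$$
M^{-C}\max\{e^{h(U)},D(p)\}\ \le\ \Lambda(p)\ \le\ M^{C}\max\{e^{h(U)},D(p)\}.
$$
*Noise of dimension $r=2d+2m+1$ suffices for the upper bound. If $d=1$ or $m=1$, then*
$$
|\log\Lambda(p)-h(U)|\le C\log M,
$$
*and $\mathcal T(V)=h(V)$ for every potential $V$.*

The barrier can be of order $M$, while the error is of order $\log M$. Taking $p$ independent of $y$ gives an unconditional statement: the best Lipschitz constant of a map sending a Gaussian exactly onto an $M$-regular density on the cube is $e^{h}$, up to a power of $M$.

### 3.2 Abstention with a Finite-Sample Guarantee

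Let $W_i=(X_i,Y_i)$, $i\le n$, be i.i.d., with $n\ge3$. For $L,\beta\ge1$, let $\mathcal H(L,\beta)$ be the class of laws with two properties on the window:

- $Y$ has a density between $1/\beta$ and $\beta$;
- given $Y=y$, the variable $X$ is distributed as $G(y,Z)$, for an $L$-Lipschitz map $G:\mathcal Y\times\mathbb R^r\to\mathcal X$.

This is the hypothesis $Y\to X$. It does not require a conditional density. An unbounded putative effect can first be projected onto a box, since projection is $1$-Lipschitz.

**The score.** Put $N=\lceil\log n\rceil$. Let $\phi(t)=\operatorname{dist}(t,2\mathbb Z)$, applied coordinatewise, and let $\mathsf K(w,\cdot)$ be the density of $\phi(w+Z/N)$ on $\mathcal X\times\mathcal Y$. With $b_n=N^{d+m+2}/n$ and $a_n=C_1\log(\beta N)$, define
$$
\widehat U(w)=-\log\Big(b_n+\frac1n\sum_{i:\,Y_i\in\mathcal Y}\mathsf K(w,W_i)\Big),\qquad
\widehat{\mathcal T}_n=\max\{h(\widehat U),\omega_{N,a_n}(\widehat U)\}-a_n .
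$$
Here $C_1$ is a sufficiently large constant depending only on $d$ and $m$. We write $V\wedge\nu=\min\{V,\nu\}$.

**Theorem 3.6 (Valid and optimal certification).**

*(i) Under every law in $\mathcal H(L,\beta)$, we have $\mathbb P(\widehat{\mathcal T}_n>\log L)\le Ce^{-c\log^2n}$.*

*Now let $n\to\infty$ with $\sigma^2\log n\to\nu\in(0,\infty)$. Suppose that the reverse conditionals of $P_\sigma$ satisfy Assumption 3.3, and that its $Y$-density on $\mathcal Y$ lies between $1/\beta$ and $\beta$, where $\sigma^2\log\beta\to0$.*

*(ii) Under $P_\sigma$, we have $\sigma^2\widehat{\mathcal T}_n\to\mathcal T(V\wedge\nu)$ in probability.*

*(iii) If $\ell>\mathcal T(V\wedge\nu)$, every level-$\alpha$ test of $\mathcal H(e^{\ell/\sigma^2},\beta)$ has power at most $\alpha+o(1)$ against $P_\sigma$.*

In model (2), one can take $\beta$ polynomial in $1/\sigma$ whenever $\mathcal Y\subset F(\mathcal X)$.

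**Decision rule.** Fix a budget $L$ and compute the score in both directions. Exclude a direction when its score exceeds $\log L$. Report the remaining direction if exactly one is excluded, and abstain otherwise.

Suppose that the true law lies in the class for its own direction. By (i), a wrong arrow has probability at most $Ce^{-c\log^2n}$. For $L=e^{\ell/\sigma^2}$ with $\ell<\mathcal T(V\wedge\nu)$, part (ii) gives the correct arrow with probability tending to one. Above that threshold, (iii) shows that no valid rule can do so.

When $d=1$ or $m=1$, the term $\omega_{N,a_n}$ can be dropped without affecting the theorem. Kruskal's algorithm on a grid of mesh $N^{-2}$ then computes the score up to an additive constant. We give no general algorithm for $\omega_{N,a_n}$, but replacing it by any lower bound preserves (i).

## 4 Examples

**Scalar additive models.** Take $d=m=1$ in (2), with a window containing the range of $F$. Theorem 3.5 gives
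$$
\log\Lambda(p_\sigma)=h(V)/\sigma^2+O(\log(1/\sigma)).
$$
If $F$ is monotone, all sublevel sets are intervals and reversal has polynomial cost, so orientation needs a finer assumption such as additivity. Otherwise some fibre of $F$ is disconnected and the cost is exponential. For $F(x)=x^2$ on $[-1,1]$ with window $[0,1]$, the cost is $e^{1/(2\sigma^2)}$ up to a power of $\sigma$.

**Degree zero is incomplete for vectors.** For $k\in\{2,4,8\}$, identify $\mathbb R^k$ with the complex numbers, quaternions or octonions. The Hopf map is
$$
F(x_1,x_2)=(2x_1\bar x_2,\ |x_1|^2-|x_2|^2)\in\mathbb R^{k+1}.
$$
For $k=2$ it sends the two complex amplitudes of polarized light to the Stokes parameters.

**Proposition 4.1 (Hopf mechanisms).** *In model (2) with this $F$, let $X$ be uniform on $[-2,2]^{2k}$ and take the window $[-1,1]^{k+1}$. Then*
$$
h(V)=0,\qquad \mathcal T(V\wedge\nu)=\frac{\min\{\nu,1/2\}}{k}\quad\text{for all }\nu\in(0,\infty].
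$$

By Theorem 3.5, each single reverse conditional in this example has polynomial cost. One equation for all of them costs $\exp((1+o(1))/(2k\sigma^2))$. For a budget $L=e^{\ell/\sigma^2}$ with $0<\ell<1/(2k)$, Theorem 3.6 shows that $n=L^{k+o(1)}$ observations are necessary and sufficient to exclude the reverse direction.

**All degrees together are incomplete.** The Hopf conditionals have nontrivial homology in degree $k-1$. An exponential asymmetry can exist without even this trace.

**Proposition 4.2 (Asymmetry with trivial barcodes).** *For some $d$ there is a Lipschitz potential $V$ on $[0,1]^d\times[-1,1]^2$ with the following property. Under the joint densities proportional to $e^{-V/\sigma^2}$, every nonempty superlevel set of every conditional density, in either direction, has the homology of a point. Yet the exponent is $0$ for $X\to Y$ and at least $1/16$ for $Y\to X$.*

**Faster decay of the noise.** The score remains informative in the regime studied for TRA, where $\sigma$ is polynomially small in $n$.

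**Proposition 4.3.** *In model (2), let $\sigma^2\log n\to0$. Take either a Hopf mechanism as above, or $k=1$ and any $F$ with a disconnected fibre over an interior point of the window. Then, with probability tending to one,*
$$
\widehat{\mathcal T}_n\ge k^{-1}\log n-O(\log(\beta\log n)).
$$

**Conclusion.** The exponential cost of a reverse equation is determined by one persistence bar and one obstruction to continuous regression. A sample of size $n$ certifies the same invariant with the surprisal truncated at $\log n$. Our constants depend on the dimensions, and the theory does not address hidden confounding. Computing $\omega$ for natural classes of mechanisms remains open.

## Impact Statement

This work is theoretical. The proposed rule excludes a direction only relative to a stated Lipschitz budget and density bound, and a reported arrow presupposes that one of the two direct causal models holds.

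## Appendix A. Background

### A.1 Regular densities

An $M$-regular density changes by a bounded factor when its arguments move by $O(1/M)$. Since $\mathcal X$ has volume one,
$$
1\le\max_xp(x\mid y)\le CM^d,\qquad p\ge e^{-CM},\qquad h(U)\le CM.\tag{3}
$$
If $E$ is $M$-Lipschitz, the conditional density proportional to $e^{-E}$ is $2M$-regular. By (3), its surprisal is within $C\log M$ of $E-\min_xE$. These facts give the remarks after Assumption 3.3. To realize a given potential $V$, take $E=V_\sigma/\sigma^2$, where $V_\sigma\to V$ uniformly and $\operatorname{Lip}V_\sigma\le1/\sigma$.

### A.2 The barrier

Directly from its definition, $h$ is positively homogeneous and is unchanged by adding a function of $y$. Moreover,
$$
|h(U)-h(U')|\le2\|U-U'\|_\infty,\qquad h(U\wedge t)\le h(U).\tag{4}
$$
It vanishes exactly when all sublevel sets of all $U(\cdot,y)$ are connected.

**Short paths.** If $U$ is $M$-Lipschitz, then for each $y$ any two points $x_0,x_1$ are joined by a polygonal path of length at most $CM^d$ on which
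$$
U(\cdot,y)\le\max\{U(x_0,y),U(x_1,y)\}+h(U)+C.\tag{5}
$$
Indeed, take a path within $1$ of the optimum and consider the closed grid cells of side $1/\lceil M\rceil$ that it meets. They contain a chain of distinct, consecutively intersecting cells from $x_0$ to $x_1$. Use one segment inside each cell of the chain.

### A.3 Gaussian inequalities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For Lipschitz $f:\mathbb R^r\to\mathbb R$ and any $r$, the $L^1$ Poincaré inequality (Pisier, 1986) states that
$$
\mathbb E|f(Z)-\mathbb Ef(Z)|\le\sqrt{\pi/2}\ \mathbb E|\nabla f(Z)|.\tag{6}
$$
The Mills ratio bound gives
$$
\varphi(z)\le Cq\sqrt{\log(e/q)},\qquad q=\Phi(-z),\tag{7}
$$
and the right side increases with $q\in(0,1]$.

### A.4 Folding and staircases

The fold $\phi$ is $1$-Lipschitz and fixes the unit cube. Summing the Gaussian density over preimages shows that $\mathsf K$ is symmetric, that $\log\mathsf K$ is $CN^2$-Lipschitz in each argument, and that
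$$
cN^{d+m}e^{-N^2|w-w'|^2/2}\le\mathsf K(w,w')\le CN^{d+m}e^{-N^2|w-w'|^2/2}.\tag{8}
$$

For an integer $N$ and $0<\kappa\le1/8$, the *staircase* $\psi_\kappa:\mathbb R\to\mathbb R$ rounds $t$ to the nearest point of $N^{-1}\mathbb Z$ when $\operatorname{dist}(Nt,\mathbb Z+\frac12)\ge\kappa$. On the remaining intervals, called *ramps*, it interpolates linearly. It is $1/(2\kappa)$-Lipschitz, preserves $[0,1]$ and moves points by at most $1/N$. We apply it coordinatewise.

### A.5 Two topological facts

The Hopf map satisfies $|F(x)|=|x|^2$ and $F(tx)=t^2F(x)$. It restricts to a fibre bundle $S^{2k-1}\to S^k$ with fibre $S^{k-1}$ (Hatcher, 2002, Section 4.2).

There is a finite simplicial complex that is acyclic, meaning that it has the integral homology of a point, and is not simply connected (Hatcher, 2002, Example 2.38 and Theorem 2C.5). Place it in the standard simplex of $\mathbb R^d$ and apply $x\mapsto x/|x|_\infty$. The image is a homeomorphic copy $\Sigma$ that is a union of faces of $[0,1]^d$.

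## Appendix B. Proofs

### B.1 Theorem 3.4

**Auxiliary lemmas.** The first lemma gives all the lower bounds. The second is the main construction, and the third applies it to regressors satisfying (1). The fourth is a tool for the construction.

**Lemma B.1 (Necessary conditions).** *Let $p$ be $M$-regular with surprisal $U$, and suppose that it has an $L$-Lipschitz mechanism, $L\ge1$. Then:*

*(a) $D(p)\le L$;*

*(b) $h(U)\le\log L+C\log M$;*

*(c) for every $N$, some regressor satisfies (1) with $\lambda=\log L$ and $a=C\log(MN)$.*

**Lemma B.2 (From a regressor to an exact mechanism).** *Let $p$ be $M$-regular with surprisal $U$, and let $D,R\ge1$. Suppose that $s$ is a $D$-Lipschitz regressor with $\int_{\mathcal Y}dy/p(s(y)\mid y)\le R$. Then $p$ has a mechanism with $r=2d+2m+1$ and Lipschitz constant at most $(MR)^C\max\{e^{h(U)},D\}$.*

Write $\operatorname{osc}_NU=\sup\{|U(x,y)-U(x,y')|:x\in\mathcal X,\ |y-y'|_\infty\le1/N\}$.

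**Lemma B.3 (From skeleton bounds to a mechanism).** *Let $p$ be $M$-regular with surprisal $U$. Suppose that a $D$-Lipschitz regressor, $D\ge1$, satisfies (1), and that $\operatorname{osc}_NU\le a$. Then*
$$
\log\Lambda(p)\le\max\{h(U),\lambda\}+\log D+C(a+\log M).
$$

**Lemma B.4 (Sampling with one fast coordinate).** *Let $H,K\ge2$. Let $w$ be a step density on $[0,J]$ with $w\ge e^{-K}$ and $\int_t^Jw\le Hw(t)$ for all $t$. Let $\upsilon$ be the uniform law on $[-1,1]^{2d}$, and let $\Theta$ be a Euclidean box. Suppose that*
$$
g:[0,J]\times[-1,1]^{2d}\times\Theta\to[1/K,K]
$$
*is $K$-Lipschitz and that $g(t,b,\zeta)\,w(t)\,dt\,\upsilon(db)$ is a probability law for each $\zeta$. Then there is a $K^CH$-Lipschitz map $(\zeta,z)\mapsto(T,B)$ on $\Theta\times\mathbb R^{1+2d}$ that sends the standard Gaussian to this law for each $\zeta$. Whenever $g(\cdot,\cdot,\zeta)\equiv1$, it has $B_i=2\Phi(z_i)-1$ for $i=1,\dots,2d$.*

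**Proof of Theorem 3.4.** Write $U_\sigma=-\log p_\sigma$. By (4), $\sigma^2h(U_\sigma)\to h(V)$.

**Step 1 (lower bound).** Let $\ell=\liminf\sigma^2\log\Lambda(p_\sigma)$, which we may assume finite. Along a subsequence there are $L$-Lipschitz mechanisms with $\sigma^2\log L\to\ell$. Lemma B.1(b) gives $h(V)\le\ell$.

Fix $N$ and $a>0$. Lemma B.1(c) gives regressors with $V(s(y),y)\le k\ell+o(1)$ uniformly on $\mathcal Y_N^k$, for all $k$. Hence $\omega_{N,a}(V)\le\ell$, and so $\mathcal T(V)\le\ell$.

**Step 2 (upper bound).** Fix $a>0$, an integer $N$ with $\operatorname{osc}_NV\le a$, and $\lambda>\omega_{N,a}(V)$. By uniform approximation there is a Lipschitz regressor $s$ with $V(s(y),y)\le2a+k\lambda$ on each $\mathcal Y_N^k$. This regressor does not depend on $\sigma$.

For small $\sigma$, Lemma B.3 applies to $U_\sigma$ with parameters $3a/\sigma^2$ and $\lambda/\sigma^2$. Together with Step 1, this gives
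$$
\mathcal T(V)\le\limsup_{\sigma\downarrow0}\sigma^2\log\Lambda(p_\sigma)\le\max\{h(V),\omega_{N,a}(V)\}+Ca.\tag{9}
$$
The right side is at most $\mathcal T(V)+Ca$. Letting $a\downarrow0$ proves the limit.

**Step 3 (invariance).** Invariance under homeomorphisms of $\mathcal X$ is immediate from the definitions. Let $\chi$ be a homeomorphism of $\mathcal Y$, and choose $(1/\sigma)$-Lipschitz maps $\chi_\sigma:\mathcal Y\to\mathcal Y$ converging uniformly to $\chi$. The densities $p_\sigma(x\mid\chi_\sigma(y))$ satisfy Assumption 3.3 with potential $V(x,\chi(y))$, and their cost is at most $\Lambda(p_\sigma)/\sigma$. By the limit just proved, composition with $\chi$ does not increase $\mathcal T$. The same argument with $\chi^{-1}$ gives equality. ∎

#### B.1.1 Proofs of the lemmas

**Proof of Lemma B.1.** For every $y$,
$$
\mathbb E\,\frac1{p(G(y,Z)\mid y)}=\operatorname{vol}(\mathcal X)=1.\tag{10}
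$$

**Part (a).** Integrate (10) over $y$. For some $z$, the $L$-Lipschitz regressor $G(\cdot,z)$ meets the constraint in the definition of $D(p)$.

**Part (b).** Fix $y$ and suppress it. Given $x_0,x_1$, let $a=\max\{U(x_0),U(x_1)\}$. Suppose that $t>a+2$ and that no path in $\{U\le t\}$ joins the two points. It suffices to bound $t-a$.

Let $O$ be the path component of $x_0$ in $\{U\le t\}$, and put $f(x)=\min\{1,M\operatorname{dist}(x,O)\}$. If $U(x)<t-2$, the ball of radius $2/M$ around $x$ in $\mathcal X$ lies in $\{U\le t\}$. That ball is therefore either contained in $O$ or disjoint from it.

It follows that $f$ is locally constant on $\{U<t-2\}$. It also follows that $f=0$ within distance $1/M$ of $x_0$ and $f=1$ within distance $1/M$ of $x_1$. Each of these two neighbourhoods has probability at least $cM^{-d}e^{-a}$. Applying (6) to $f\circ G$ gives
$$
cM^{-d}e^{-a}\le CML\ \mathbb P\big(U(G(Z))\ge t-2\big)\le CML\,e^{2-t}.
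$$
Thus $t-a\le\log L+C\log M$.

**Part (c).** Choose a $1/(ML)$-net $\mathcal N_k$ of $\mathcal Y_N^k$ with at most $CN^m(ML)^k$ points. By (10), there is a $z$ for which $s=G(\cdot,z)$ satisfies
$$
\sum_{k=0}^m\frac1{|\mathcal N_k|}\sum_{y\in\mathcal N_k}e^{U(s(y),y)}\le m+1.
$$
Hence $U(s(y),y)\le k\log L+C\log(MN)$ on $\mathcal N_k$. The function $y\mapsto U(s(y),y)$ is $2ML$-Lipschitz, so the bound extends to $\mathcal Y_N^k$ with a larger $C$. ∎

**Proof of Lemma B.2.** We attach a sampler to each vertex of a grid in the window and use $s$ to join these samplers across thin walls. The walls produce a small amount of unwanted mass. We compute that mass and subtract it from the target of the samplers.

Put $h=h(U)$, $N=\lceil M\rceil$ and $\delta=1/N$. The symbols $\lesssim$ and $\gtrsim$ hide a factor $(MR)^C$. Extend $p(x\mid y)$ and $s(y)$ to all $y\in\mathbb R^m$ by composing with $\phi$, and write $p_y=p(\cdot\mid y)$. A parameter $\kappa\le1/8$ is chosen in Step 5. Until then, hidden factors do not depend on it.

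**Step 1 (smoothing).** For $b=(b',b'')\in[-1,1]^{2d}$, let
$$
S(x,b)=\phi\big(x+\delta(b'+b'')\big).
$$
If $x\in\mathcal X$ and $B\sim\upsilon$, the density of $S(x,B)$ is a folded product of tent functions. It vanishes at sup-distance more than $2\delta$ from $x$ and is at least $cN^d$ within sup-distance $\delta$. The density and its gradient are bounded by $CN^{d+1}$.

For a Lipschitz function $f$ on $\mathcal X$, put $\|f\|_y=\operatorname{ess\,sup}\,(|f|+|\nabla f|)/p_y$. Recall that $p_y$ changes by a bounded factor over sup-distance $2\delta$. So if $\xi\in\mathcal X$ is random and independent of $B$, the density $f$ of $S(\xi,B)$ satisfies
$$
\|f\|_y\lesssim\mathbb E[1/p_y(\xi)].\tag{11}
$$

**Step 2 (a good shift).** On $\Omega=[-1,2]^m$, let
$$
\rho(u)=\min_i\operatorname{dist}(Nu_i,\mathbb Z+\tfrac12).
$$
A set $\{t\le\rho\le t'\}$ has volume at most $C(t'-t)$. Call $\{\rho\le\kappa\}$ the *wall*. The set $\{\rho\ge\kappa\}$ is a disjoint union of boxes, one around each vertex $v\in\Omega\cap\delta\mathbb Z^m$. On the box of $v$ we have $\psi_\kappa=v$.

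Let $o$ be uniform on $[0,\delta]^m$. If $|u-u'|_\infty\le\delta$, then
$$
\mathbb E\,\frac1{p_u(s(u'+o))}\le CN^m\int_{u'+[0,\delta]^m}\frac{dy}{p_y(s(y))}\le CN^mR.
$$
By averaging, we can fix one $o$ such that
$$
\sum_v\frac1{p_v(s(v+o))}+\frac1\kappa\int_{\{\rho\le\kappa\}}\frac{du}{p_u(s(\psi_\kappa(u)+o))}\lesssim1.\tag{12}
$$

**Step 3 (a tour at each vertex).** Fix $v$ and let $x_0=s(v+o)$. List the $J=(N+1)^d$ points of $\mathcal X\cap\delta\mathbb Z^d$ as $x_1,\dots,x_J$ in nonincreasing order of $p_v$. Put
$$
\pi_j=\min\{p_v(x_0),p_v(x_j)\}.
$$
These numbers are nonincreasing in $j\ge1$. By (3) and (12), $\pi_j\gtrsim p_v(x_j)$ and $\pi_1\gtrsim1$.

Both $x_{j-1}$ and $x_j$ have density at least $\pi_j$. By (5), a short path joins them on which $p_v\ge ce^{-h}\pi_j$. Define $\gamma_v:[0,J]\to\mathcal X$ to follow this path during $[j-1,j-\frac12]$ and to rest at $x_j$ during $[j-\frac12,j]$. Then $\gamma_v(0)=s(v+o)$ and $\operatorname{Lip}\gamma_v\lesssim1$.

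Let $w_v$ be the density on $[0,J]$ proportional to $e^{-h}\pi_j$ during the $j$th journey and to $\pi_j$ during the $j$th rest. Its normalizing constant and the reciprocal of that constant are $\lesssim1$. Therefore
$$
w_v(t)\lesssim p_v(\gamma_v(t)),\qquad\int_t^Jw_v\le Je^hw_v(t),\qquad\log(1/w_v)\lesssim1.\tag{13}
$$
The second bound uses the monotonicity of $\pi_j$, and the third uses (3).

Let $q_v$ be the density of $S(\gamma_v(T),B)$ for independent $T\sim w_v$ and $B\sim\upsilon$. Then
$$
\|q_v\|_v\lesssim1,\qquad q_v\gtrsim p_v.\tag{14}
$$
The first bound follows from (11) and (13). For the second, keep only the rest at the nearest grid point.

**Step 4 (joining the tours).** Near the wall we cut each tour short. For $\rho(u)\ge\kappa$, put
$$
\tau(u)=J\min\{1,\ e^h(\rho(u)-\kappa)/\kappa\},
$$
and define
$$
\xi(u,t)=\begin{cases}s(\psi_\kappa(u)+o),&u\text{ in the wall},\\[2pt] \gamma_v(\min\{t,\tau(u)\}),&u\text{ in the box of }v.\end{cases}
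$$
The two formulas agree when $\rho(u)=\kappa$.

Let $f_u$ be the density of $S(\xi(u,T),B)$ for independent $T\sim w_v$ and $B\sim\upsilon$. In the wall, $T$ plays no role. If $\rho(u)\ge2\kappa$, then $\tau(u)=J$ and $f_u=q_v$. We claim that
$$
\int_{\{\rho\le3\kappa\}}\|f_u\|_u\,du\lesssim\kappa.\tag{15}
$$
The wall contributes $\lesssim\kappa$ by (11) and (12). In the box of $v$, (11) and (13) give
$$
\|f_u\|_u\lesssim\mathbb E\frac1{p_v(\gamma_v(T))}+\frac{\mathbb P(T>\tau(u))}{p_v(\gamma_v(\tau(u)))}\lesssim1+e^h\,\mathbf 1\{\tau(u)<J\}.
$$
The set where $\tau<J$ has volume at most $C\kappa e^{-h}$. This proves (15).

**Step 5 (making the law exact).** Put $\theta(u)=\min\{1,(\rho(u)-2\kappa)_+/\kappa\}$. Let $A$ be the sum of two independent uniform vectors on $[-\delta/2,\delta/2]^m$, and let $\alpha$ be its density. Since $\theta$ is $\delta$-periodic in each coordinate, $\bar\theta=\mathbb E\,\theta(y+A)$ does not depend on $y$.

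For $y\in\mathcal Y$, the unwanted mass is
$$
\mathcal E(x,y)=\int\alpha(u-y)\,(1-\theta(u))\,f_u(x)\,du,\qquad\int_{\mathcal X}\mathcal E(x,y)\,dx=1-\bar\theta.
$$
The integrand vanishes unless $\rho(u)\le3\kappa$ and $|u-y|_\infty\le\delta$. Also $\alpha+|\nabla\alpha|\lesssim1$. Hence (15) gives
$$
\mathcal E+|\nabla_{x,y}\mathcal E|\lesssim\kappa\,p .
$$
Now choose $\kappa=(MR)^{-C_0}$, with $C_0=C_0(d,m)\ge3$ so large that $\mathcal E\le p/2$. Then $\bar\theta\ge1/2$, and
$$
\bar p=(p-\mathcal E)/\bar\theta
$$
is a conditional density with $p/2\le\bar p\le2p$ and $|\nabla\bar p|\lesssim p$.

For $u$ in the box of $v$, and for $y\in\mathcal Y$ with $|y-v|_\infty\le2\delta$, set
$$
g(t,b,u,y)=1-\theta(u)+\theta(u)\,\frac{\bar p(x\mid y)}{q_v(x)},\qquad x=S(\gamma_v(t),b).
$$
This function integrates to one against $w_v(t)\,dt\,\upsilon(db)$. By (14), the quantities $g$, $1/g$ and $\operatorname{Lip}g$ are all $\lesssim1$. By (13), Lemma B.4 applies with $\zeta=(u,y)$, $H=Je^h$ and $K\lesssim1$.

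The mechanism is as follows.

1. Generate $A$ from $2m$ Gaussian coordinates through $\Phi$, and put $u=y+A$.
2. If $u$ lies in a box, generate $(T,B)$ from the other $1+2d$ coordinates by Lemma B.4. In the wall, put $B_i=2\Phi(z_i)-1$.
3. Output $S(\xi(u,T),B)$.

Condition on $u$. If $\rho(u)\le2\kappa$, then $\theta(u)=0$ and the output has density $f_u$. Otherwise the output is $S(\gamma_v(T),B)$, whose density is $(1-\theta(u))q_v+\theta(u)\bar p(\cdot\mid y)$. In both cases the density equals
$$
(1-\theta(u))f_u+\theta(u)\,\bar p(\cdot\mid y).
$$
Averaging over $u$ gives $\mathcal E+\bar\theta\bar p=p$, as required.

**Step 6 (the Lipschitz constant).** Regard the output as a function of $(u,y,z)$ on the convex set where $y\in\mathcal Y$ and $|u-y|_\infty\le\delta$. The wall formula is Lipschitz with constant $\lesssim D$, since $1/\kappa\lesssim1$.

On each box, $T$, $B$ and $\tau$ have constants $\lesssim e^h$. So does $\min\{T,\tau\}$, and composition with $\gamma_v$ and $S$ costs only a hidden factor.

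The wall and box formulas agree on $\{\rho=\kappa\}$, where $\tau=0$ and $g\equiv1$. Every segment splits into finitely many pieces, each lying in the wall or in one box. The global constant is therefore $\lesssim\max\{D,e^h\}$. Substituting $u=y+A$ costs a further bounded factor. ∎

**Proof of Lemma B.3.** Let $s$ be the given regressor, and take $\kappa=e^{-\lambda}/8$. The regressor $\tilde s=s\circ\psi_\kappa$ is $4De^\lambda$-Lipschitz. If $k(y)$ coordinates of $y$ lie on ramps, then $\psi_\kappa(y)\in\mathcal Y_N^{k(y)}$. Hence
$$
U(\tilde s(y),y)\le2a+k(y)\lambda .
$$
For uniform $y$, the count $k(y)$ is binomial with parameters $m$ and $2\kappa$. Thus
$$
\int_{\mathcal Y}\frac{dy}{p(\tilde s(y)\mid y)}\le e^{2a}(1+2\kappa e^\lambda)^m\le2^me^{2a}.
$$
Apply Lemma B.2 with $R=2^me^{2a}$. ∎

**Proof of Lemma B.4.** Let
$$
Q(t,\zeta)=\int_t^Jw(t')\int g(t',b,\zeta)\,\upsilon(db)\,dt',
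$$
and define $T$ by $Q(T,\zeta)=\Phi(-z_0)$. The function $Q$ is Lipschitz and decreases in $t$ at rate at least $w(t)/K\ge e^{-K}/K$, so $T$ is Lipschitz. For fixed $t$, both $Q(t,\cdot)$ and its Lipschitz constant are at most $KHw(t)$. By (7) and $w\ge e^{-K}$,
$$
\varphi(z_0)\le CKH\,w(T)\sqrt{1+K}.
$$
For almost every $(\zeta,z_0)$, the value $T$ is not a jump point of $w$. Taking difference quotients in the defining equation at such points gives
$$
|\nabla T|\le\frac{K}{w(T)}\big(KHw(T)+\varphi(z_0)\big)\le CK^3H .
$$

Next generate $B_1,\dots,B_{2d}$ in order, taking $B_i$ to be the conditional quantile at level $\Phi(z_i)$. Each conditional density is a ratio of averages of $g$, because $w$ cancels. It is therefore at least $K^{-C}$ and is $K^C$-Lipschitz in all its arguments. Each conditional quantile is then $K^C$-Lipschitz in $(T,B_1,\dots,B_{i-1},\zeta,z_i)$. Composing these $2d$ maps proves the bound. If $g\equiv1$, the conditional laws are uniform, which gives the last claim. ∎

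### B.2 Theorem 3.5

**Proof.** The lower bound is Lemma B.1(a) and (b). The upper bound is Lemma B.2 with $R=1$.

Suppose that $d=1$ or $m=1$, and put $N=\lceil M\rceil$. At each vertex $v\in\mathcal Y_N^0$, let $s(v)$ maximize $p(\cdot\mid v)$. By (3), $U(s(v),y)\le C$ for all $y$ in the grid cells containing $v$.

If $d=1$, extend $s$ multilinearly. Each value $s(y)$ lies between two vertex values of its cell, and every path between those values passes through it. Hence $U(s(y),y)\le h(U)+C$.

If $m=1$, extend $s$ along each grid interval by a short path satisfying (5) at one endpoint of the interval. This gives the same bound.

In both cases $s$ is $M^C$-Lipschitz and satisfies (1) with $a=C$ and $\lambda=h(U)$. Since $\operatorname{osc}_NU\le C$, Lemma B.3 gives $\log\Lambda(p)\le h(U)+C\log M$. Finally, apply the two-sided bound to a family with potential $V$ and compare with Theorem 3.4. This yields $\mathcal T(V)=h(V)$. ∎

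### B.3 Theorem 3.6

**Proof.** Let $\mu(w)=\mathbb E[\mathsf K(w,W_1)\mathbf 1\{Y_1\in\mathcal Y\}]$, and let $\widehat\mu(w)$ be its empirical version.

**Step 1 (concentration).** The summands lie in $[0,CN^{d+m}]$. For each $w$, Bernstein's inequality gives
$$
\mathbb P\big(|\widehat\mu(w)-\mu(w)|>\tfrac12(\mu(w)+b_n)\big)\le2e^{-cnb_n/N^{d+m}}=2e^{-cN^2}.
$$
Both $\log(\widehat\mu+b_n)$ and $\log(\mu+b_n)$ are $CN^2$-Lipschitz. A union bound over an $N^{-2}$-net shows that, under any law,
$$
\|\widehat U+\log(\mu+b_n)\|_\infty\le C\tag{16}
$$
with probability at least $1-Ce^{-cN^2}$. Steps 2 and 3 take place on this event.

**Step 2 (validity).** Consider a law in $\mathcal H(L,\beta)$ with map $G$. For independent standard Gaussians $Z,Z',Z''$, the formula
$$
\phi\big(G(\phi(y+Z'/N),Z)+Z''/N\big)
$$
is a $3L$-Lipschitz mechanism for
$$
\tilde p(x\mid y)=\int_{\mathcal Y}\mathbb E\,\mathsf K\big((x,y),(G(y',Z),y')\big)\,dy'.
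$$
Here we used that $\mathsf K$ is a product of symmetric factors. The density $\tilde p$ is $CN^2$-regular, and $\tilde p/\beta\le\mu\le\beta\tilde p$.

By (16), $\widehat U$ is within $C+\log\beta$ of $(-\log\tilde p)\wedge\log(1/b_n)$. Apply Lemma B.1(b) and (c) to $\tilde p$, and use (4). For $C_1$ large enough,
$$
h(\widehat U)\le\log L+a_n,\qquad\omega_{N,a_n}(\widehat U)\le\log L .
$$
This proves (i).

**Step 3 (power).** Fix $\eta>0$. The probability density $\mathsf K(w,\cdot)$ has mass at most $Ce^{-c\eta^2N^2}$ outside the $\eta$-ball around $w$, and $\sigma^2N^2\to\infty$. On $\mathcal X\times\mathcal Y$, the density of $P_\sigma$ is $e^{-(V+o(1))/\sigma^2}$ uniformly. Since $V$ is uniformly continuous, it follows that $-\sigma^2\log\mu\to V$ uniformly.

Also $-\sigma^2\log b_n\to\nu$ and $\sigma^2a_n\to0$. By (16), $\sigma^2\widehat U\to V\wedge\nu$ uniformly, so $\sigma^2h(\widehat U)\to h(V\wedge\nu)$. For fixed $a>0$ and large $n$, we also have
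$$
\sigma^2\omega_{N,a_n}(\widehat U)\ge\omega_{N,a}(V\wedge\nu),\qquad\operatorname{osc}_N(V\wedge\nu)\le a .
$$
Applying (9) to the potential $V\wedge\nu$ gives
$$
\sigma^2\widehat{\mathcal T}_n\ge\mathcal T(V\wedge\nu)-Ca-o(1).
$$
As $a$ is arbitrary, this is the lower half of (ii).

**Step 4 (impossibility).** Define $P'_\sigma$ from $P_\sigma$ by replacing the conditional density on the window with
$$
p'_\sigma=\Big(1-\frac1{nN}\Big)p_\sigma+\frac1{nN}.
$$
The marginal of $Y$ is unchanged, and the two $n$-sample laws are within $1/N$ in total variation. The densities $p'_\sigma$ are $M_\sigma$-regular and satisfy Assumption 3.3 with potential $V\wedge\nu$.

If $\ell>\mathcal T(V\wedge\nu)$, Theorem 3.4 shows that $P'_\sigma\in\mathcal H(e^{\ell/\sigma^2},\beta)$ for large $n$. This proves (iii). By (i), the event $\sigma^2\widehat{\mathcal T}_n\le\ell$ has probability tending to one under $P'_\sigma$, and hence under $P_\sigma$. This completes (ii). ∎

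### B.4 Propositions 4.1–4.3

**Proof of Proposition 4.1.** Every $y$ in the window has $|y|\le3$, and $F$ maps the ball of radius $2$ onto the ball of radius $4$. Thus $V=\frac12|y-F(x)|^2$.

**Step 1 (no barrier).** Moving a point with $|x|>2$ radially to $|x|=2$ decreases $V$. Inside the ball of radius $2$, a sublevel set is the preimage of a compact convex set. It is connected, because $F$ is a continuous surjection between compact balls with connected fibres. Hence $h(V)=0$, and $h(V\wedge\nu)=0$ by (4).

**Step 2 (lower bound).** We claim that every regressor has $|y-F(s(y))|\ge1$ at some point of $\partial\mathcal Y$. Otherwise, since $|y|\ge1$ there, the map $F\circ s:\partial\mathcal Y\to\mathbb R^{k+1}\setminus\{0\}$ is linearly homotopic to the inclusion. It is then nonzero on $H_k$. But it factors through $\mathbb R^{2k}\setminus\{0\}$, whose $H_k$ vanishes because $k\ge2$. This proves the claim.

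As $\partial\mathcal Y\subset\mathcal Y_N^k$, condition (1) for $V\wedge\nu$ forces $a+k\lambda\ge\min\{\nu,1/2\}$. Let $a\downarrow0$.

**Step 3 (upper bound).** Fix $N$ and $a>0$. Almost every ray from the origin misses $\mathcal Y_N^{k-1}\setminus\{0\}$. Choose such a closed ray $\mathcal R$, close enough to a coordinate half-axis that $|y|^2<1+a$ on $\mathcal R\cap\mathcal Y$.

The Hopf bundle is trivial over a punctured sphere. By homogeneity, $F$ has a continuous right inverse $s_0$ off $\mathcal R$, with $|s_0(y)|^2=|y|$. Put
$$
\chi(y)=\min\{1,\operatorname{dist}(y,\mathcal R)/\eta\},\qquad s=\sqrt\chi\,s_0,
$$
with $s=0$ on $\mathcal R$. Then $s$ is a regressor and $V(s(y),y)=\frac12(1-\chi(y))^2|y|^2$. For small $\eta>0$, this is at most $a$ on $\mathcal Y_N^{k-1}$ and at most $a+\frac12$ everywhere. So (1) holds for $V\wedge\nu$ with $\lambda=\min\{\nu,1/2\}/k$. ∎

**Proof of Proposition 4.2.** In this proof distances are in the sup norm, and neighbourhoods are closed and taken within $\mathcal X$. Let $\Sigma$ be the complex of Section A.5, and let $\Sigma^t$ be its $t$-neighbourhood.

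For $t<1/2$, the inclusion $\Sigma\subset\Sigma^t$ is a homotopy equivalence. A homotopy inverse collapses $[0,t]$ to $0$ and $[1-t,1]$ to $1$ in each coordinate.

Let $\gamma:\partial\mathcal Y\to\Sigma$ be a Lipschitz loop that is not contractible, and put $\eta=1/8$. Define
$$
V(x,y)=\min\big\{|x-\gamma(y/|y|)|,\ \operatorname{dist}(x,\Sigma)+\eta(2|y|-1)_+,\ \eta\big\}.
$$
The first term is redundant for $|y|\le1/2$ and is omitted there. Thus $V$ is a Lipschitz potential.

**Step 1 (forward direction).** For each $x$, the function $V(x,\cdot)$ is nondecreasing along rays from $0$. Its nonempty sublevel sets are star-shaped, and the constant regressor $0$ always attains its minimum. The forward exponent is therefore zero.

**Step 2 (reverse sublevel sets).** A nonempty sublevel set of $V(\cdot,y)$ is the whole cube, a ball, a set $\Sigma^{t'}$, or a union $O\cup\Sigma^{t'}$. Here $O$ is a ball of radius $t$ around a point $x^\circ\in\Sigma$, and $0\le t'\le t<\eta$. The first three kinds of set are acyclic. By the Mayer–Vietoris sequence, the last is acyclic if $O\cap\Sigma^{t'}$ is star-shaped.

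Obtain $x^*$ from $x^\circ$ by rounding to $0$ or $1$ every coordinate within $t+t'$ of that value. Any face of the cube whose $t'$-neighbourhood meets $O$ contains $x^*$. Choose a point of the segment from $x^\circ$ to $x^*$ that is within $t$ of $x^\circ$ and within $t'$ of $x^*$. It lies in $O$ and in the $t'$-neighbourhood of every such face. Hence $O\cap\Sigma^{t'}$ is a union of convex sets with a common point, and is star-shaped.

**Step 3 (reverse obstruction).** Suppose that a regressor has $V(s(y),y)<\eta$ on the whole square. Then $s$ takes values in $\Sigma^\eta$, and on $\partial\mathcal Y$ it stays within $\eta$ of $\gamma$. The linear homotopy from $\gamma$ to $s|_{\partial\mathcal Y}$ remains in $\Sigma^\eta$. So $\gamma$ is contractible in $\Sigma^\eta$, and hence in $\Sigma$, a contradiction. Thus (1) forces $a+2\lambda\ge\eta$, and $\omega(V)\ge1/16$. ∎

**Proof of Proposition 4.3.** Constants in this proof may depend on the model. Work on the event (16), and fix $\eta>0$.

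Suppose that $w=(x,y)$ has $|y-F(x)|\ge\eta$. A sample point then either has $|\sigma\varepsilon|\ge\eta/2$ or lies at distance at least $c\eta$ from $w$. The first event has probability $o(1/n)$. By (8), $\mu(w)\le b_n$ for large $n$, so
$$
\widehat U(x,y)\ge\log n-C\log N\qquad\text{whenever }|y-F(x)|\ge\eta.\tag{17}
$$
For a Hopf mechanism, take $\eta=1$. Step 2 of the proof of Proposition 4.1 then gives $a_n+k\,\omega_{N,a_n}(\widehat U)\ge\log n-C\log N$, which is the claim.

Now suppose that $F^{-1}(y)$ is disconnected for an interior point $y$. By compactness, there are $x_0,x_1$ in this fibre and $\eta>0$ such that every path between them meets $\{x:|y-F(x)|\ge\eta\}$. A sample point falls in the window and within $C/N$ of $(x_i,y)$ with probability at least $cN^{-d-m}$. By (8) and (16), $\widehat U(x_i,y)\le C$. Together with (17), this gives $h(\widehat U)\ge\log n-C\log N$. ∎
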